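# Labels as Algorithms: The Power and Limits of Decision Pretraining beyond Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-pretrained transformer (DPT) learns to predict, from an interaction history, a label that depends on the hidden environment but not on the history. The usual label is the optimal action. It yields Thompson sampling, which can have linear regret when learning requires deliberate information gathering. This paper asks what the *best* label can achieve.

We consider an arbitrary structured bandit with $e^H$ possible environments. First, we show that DPT is universal: labeling each environment with a random action from an independent run of any algorithm reproduces that algorithm's average regret up to a constant factor, after a delay proportional to $H$. If some algorithm has regret $\sqrt T$, this label gives Bayes regret $O(H^{1/3}T^{2/3})$. In the worst case, no time-independent label does better, up to a logarithmic factor. Second, we show that labels that change with the round restore $\sqrt T$ regret, at a cost polynomial in $H$. Finally, we construct problems on which every labeling loses a factor $\widetilde\Omega(H^2)$ against the best algorithm. The upper bounds do not depend on the number of actions.

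## 1 Introduction

Two forms of supervised pretraining are widely used for in-context reinforcement learning. Algorithm Distillation (Laskin et al., 2022) labels a history with the action that a teacher would take after it. Decision pretraining (Lee et al., 2023) labels it with the optimal action of the environment. Labels of the second kind are convenient, since they are computed once per environment and can be attached to histories logged by anyone. However, they produce Thompson sampling, which never plays an action known to be suboptimal, no matter how informative it is.

Lin, Bai and Mei (2023) placed both methods in one framework and proved that pretraining learns the *reduced algorithm*, the conditional expectation of the label given the history. Their definition of DPT allows any label that depends on the environment, the round and the current state. The optimal action is the only instance they analyze. This leaves open whether the weakness of DPT comes from its form of supervision or from that one choice:

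> *How well can a pretrained model explore if its labels never see the history?*

We determine the answer up to logarithmic factors for time-independent labels, and up to the power of $H$ for general labels. The table shows the worst-case Bayes regret over problems with $e^H$ environments in which some algorithm has regret at most $\sqrt N$ at every horizon $N$. The lower bounds take $T$ at least polynomial in $H$.

| The label is | Lower bound | Upper bound |
|---|---|---|
| the optimal action | $T-1$ | $T$ |
| the best function of the environment | $\widetilde\Omega(H^{1/3}T^{2/3})$ | $O(H^{1/3}T^{2/3})$ |
| the best function of the environment and round | $\widetilde\Omega(H\sqrt T)$ | $\widetilde O(H^{5/2}\sqrt T)$ |

**Summary of contributions and paper outline**

- We give a reduction from any algorithm to a time-independent label (Theorem 1). It needs neither the prior nor the optimal action.
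- We show that no time-independent label improves on this reduction in the worst case, for any polynomial regret rate (Theorem 2).
- We show that round-dependent labels can emulate a replicable algorithm with $K$ batches at a cost $\widetilde O(K^2)$ (Proposition 1). As a result, they recover every regret exponent of at least $1/2$ (Theorem 3).
- We prove that the quadratic cost is necessary (Theorem 4). This separates decision pretraining from Algorithm Distillation even with unlimited data and model capacity.

### 1.1 Related work

**Supervised pretraining for in-context reinforcement learning.** Lee et al. (2023) and Lin et al. (2023) identify DPT with posterior sampling. Poddar et al. (2026) collect contexts on-policy and again approximate posterior sampling. Dong et al. (2026) and Lin et al. (2026) change the training objective, using reweighted likelihoods and Q-targets respectively. We keep the likelihood objective and optimize over the labels.

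**Posterior sampling and its variants.** Our reduced algorithms are the one-sample case of the generalized posterior sampling of Simchowitz et al. (2021), who study sensitivity to the prior. The closest regret analysis is that of satisficing Thompson sampling (Russo and Van Roy, 2022), which replaces the optimal action by a target that is easier to learn. Its bounds, like those of Russo and Van Roy (2016), require a small information ratio for the target. Russo and Van Roy (2018) repair the failures of Thompson sampling with a rule that is nonlinear in the posterior. Sellke and Valiant (2026) prove that Thompson sampling is 2-competitive for mistakes under a structural assumption on the prior. To our knowledge, the class of all one-sample rules has not previously been compared with general algorithms.

**Reference models and replicability.** Running an algorithm on a reference model is the basic device behind lower bounds through the decision-estimation coefficient (Foster et al., 2021, 2023). We use it for upper bounds, and Lemma 2 adapts the stopping argument of Glasgow and Rakhlin (2023). Section 4 draws on replicability and random thresholds (Impagliazzo et al., 2022; Esfandiari et al., 2023), on the hash of Datar et al. (2004), and on the robustness of geometric medians (Minsker, 2015).

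## 2 Framework

**Environments.** Fix finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. Each observation determines a reward in $[0,1]$. A *kernel* $M$ assigns a law $M(a)\in\Delta(\mathcal O)$ to each action. Write $f_M(a)$ for the mean reward, $f_M^*=\max_a f_M(a)$, and $g_M(a)=f_M^*-f_M(a)$. Functions of actions extend linearly to $\Delta(\mathcal A)$.

A *problem* is a finite class $\mathcal M$ of kernels, called environments, together with a prior $\Lambda$. We assume $H:=\log|\mathcal M|\ge1$. This is the framework of Lin et al. (2023) with a single state, since an observation can be encoded in a small mean-zero perturbation of the reward.

An algorithm maps the history $D_{t-1}=(a_s,o_s)_{s<t}$ to a distribution over actions. Its regret and Bayes regret are
$$\mathrm{Reg}_M(\mathsf{Alg},T)=\mathbb E_M\sum_{t\le T}g_M(a_t),\qquad \mathrm{Reg}_\Lambda(\mathsf{Alg},T)=\mathbb E_{M\sim\Lambda}\mathrm{Reg}_M(\mathsf{Alg},T).$$

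**Definition 1 (Labeling).** A *labeling* is a sequence of maps $\phi_t:\mathcal M\to\Delta(\mathcal A)$. It is *stationary* if $\phi_t$ does not depend on $t$. With $\nu_t$ the posterior given $D_{t-1}$, its *reduced algorithm* is
$$\mathsf{Alg}_\phi(\cdot\mid D_{t-1})=\sum_{M\in\mathcal M}\nu_t(M)\,\phi_t(M).$$
On impossible histories, $\nu_t$ is arbitrary.

We realize $\mathsf{Alg}_\phi$ by drawing $M_t\sim\nu_t$ and then $a_t\sim\phi_t(M_t)$. Let $\mathcal F_{t-1}$ be generated by $(M_s,a_s,o_s)_{s<t}$, and let $M$ be the true environment. Then
$$M\text{ and }M_t\text{ are i.i.d. given }\mathcal F_{t-1}.\tag{1}$$
In particular, $(D_{t-1},M_t,a_t)$ has the same law as $(D_{t-1},M,\bar a_t)$, where $\bar a_t\sim\phi_t(M)$ is independent of $D_{t-1}$ given $M$.

**Relation to pretraining.** Lin et al. (2023, Theorem 6) consider maximum likelihood on $n$ labeled trajectories. With probability $1-\delta$, the Bayes regret of the learned model differs from that of $\mathsf{Alg}_\phi$ by at most
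$$cT^2\sqrt{\mathcal R}\Big(\sqrt{\log(\mathcal NT/\delta)/n}+\sqrt{\varepsilon_{\rm real}}\Big).$$
Here $\mathcal R$ is their distribution ratio, $\mathcal N$ is a covering number of the model class, and $\varepsilon_{\rm real}$ is its realizability error. The bound is two-sided, so all our results transfer to the pretrained model with this additive error.

Throughout, $C$ denotes a universal constant, and $\widetilde O,\widetilde\Omega$ hide powers of $\log T$.

## 3 Stationary labels

### 3.1 Main results

Given an algorithm $\mathsf{Alg}$ and a length $N$, define the *replay label* as follows. Run $\mathsf{Alg}$ on $M$ for $N$ rounds, and return one of its $N$ actions uniformly at random.

**Theorem 1 (Universality).** *For every problem, every algorithm and all $N,T\ge1$, the replay label $\phi$ satisfies*
$$\mathrm{Reg}_\Lambda(\mathsf{Alg}_\phi,T)\le\frac{2T}{N}\,\mathrm{Reg}_\Lambda(\mathsf{Alg},N)+80NH.$$
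*Moreover, $H$ can be replaced by the mutual information $I(M;D_T)$ under $\mathsf{Alg}_\phi$.*

A run on the sampled environment $M_t$ may rely on information that is false for $M$. But before runs on different environments separate, they play common actions that tell those environments apart. The replay label selects each round of the run with probability $1/N$, so its mistakes can be charged to information gain. The proof is in Appendix C.1.

**Theorem 2 (Lower bound for stationary labels).** *Let $T\ge2$ and $m\ge1$ be integers, let $n\ge1$, and let $\varepsilon\in(0,1/2]$. There is a problem with $H=2m\log T$ such that:*

1. *one algorithm has $\mathrm{Reg}_M(\mathsf{Alg},N)\le\varepsilon\min\{N,n\}$ for all $M$ and $N$;*
2. *every stationary labeling has $\mathrm{Reg}_\Lambda(\mathsf{Alg}_\phi,T)\ge\min\{\varepsilon T,\,mn/4\}-1$;*
3. *Thompson sampling has Bayes regret at least $T-1$.*

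The proof is in Appendix C.2.

### 3.2 Implications in special cases

**Polynomial regret.** Suppose the teacher has regret at most $N^\alpha$, where $\alpha\in[0,1)$, and $H\le T$. Theorem 1 with $N=\lceil(T/H)^{1/(2-\alpha)}\rceil$ gives Bayes regret
$$O\Big(H^{\frac{1-\alpha}{2-\alpha}}\,T^{\frac1{2-\alpha}}\Big).$$
Theorem 2 with $n=(T/m)^{1/(2-\alpha)}$ and $\varepsilon=n^{\alpha-1}/2$ gives the same rate as a lower bound, with $m=H/(2\log T)$ in place of $H$. Stationary labels therefore turn the exponent $\alpha$ into exactly $1/(2-\alpha)$ in the worst case.

**Pretraining without an oracle.** Two independent learning histories per environment suffice. The first serves as the context, and actions sampled at random from the second serve as labels.

**Sparse linear bandits.** In an example of Russo and Van Roy (2018), the parameter is a uniformly random basis vector of $\mathbb R^d$, the actions are uniform distributions on subsets of $[d]$, and rewards are noiseless. Thompson sampling has regret $\Omega(\min\{T,d\})$. Bisection has regret at most $\lceil\log_2d\rceil$, so its replay label with $N=\lceil\sqrt T\rceil$ has regret $O(\sqrt T\log d)$.

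## 4 Round-dependent labels

### 4.1 Emulating replicable algorithms

A label cannot see what the learner has discovered, but it can predict this if the learner's course is nearly determined by the environment. We now make this idea precise.

A *plan* is a finite rooted tree whose nodes $u$ carry a distribution $p_u\in\Delta(\mathcal A)$ and a length $n_u\geq1$. At node $u$, the plan plays $n_u$ i.i.d. actions from $p_u$. It then halts or moves to a child, as a deterministic function of all its data. Let $s_u$ be the total length of the strict ancestors of $u$, and let $\pi_u(M)$ be the probability of reaching $u$ in environment $M$. The nodes with $\pi_u(M)>1/2$ form the *majority path* of $M$.

**Definition 2 (Replicable plan).** A random plan is *$(K,\varepsilon,\Gamma)$-replicable* for horizon $T$ if:

- (a) every path from the root has at most $K$ nodes;
- (b) for each $M\in\mathcal M$, with probability at least $1/2$ over the plan, some node has $s_u+n_u\ge T$ and $\pi_u(M)\ge3/4$;
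- (c) for every realization of the plan and each $M\in\mathcal M$,
$$\sum_{u:\,\pi_u(M)>1/2}n_u\,(g_M(p_u)-\varepsilon)_+\le\Gamma.$$

**Proposition 1 (Emulation).** *If a $(K,\varepsilon,\Gamma)$-replicable plan exists for horizon $T\ge2$, then for every prior some labeling satisfies*
$$\mathrm{Reg}_\Lambda(\mathsf{Alg}_\phi,T)\le\varepsilon T+CK^2\log^3(T)\,\Gamma+3.$$

The proof is in Appendix D.1.

### 4.2 Restoring the regret exponent

Appendix D.2 converts arbitrary algorithms into a replicable plan with $K=\widetilde O(H)$. This gives the following result.

**Theorem 3 (Round-dependent labels).** *Let $R$ be nondecreasing with $R(n)\ge\sqrt n$. Suppose that for each $n$, some algorithm has regret at most $R(n)$ over $n$ rounds in every $M\in\mathcal M$. Then for every prior, every $T\ge2$ and every power of two $N\le T$, some labeling satisfies*
$$\mathrm{Reg}_\Lambda(\mathsf{Alg}_\phi,T)\le\frac{10T}{N}R(N)+CH^5\log^{11}(T)\,R(N).$$

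The overhead now multiplies the teacher's regret $R(N)$, whereas in Theorem 1 it multiplies the length $N$. For $R(n)=n^\alpha$ with $\alpha\in[1/2,1)$, optimizing over $N$ gives $\widetilde O(H^{5(1-\alpha)}T^\alpha)$. The construction uses a random seed but does not use the prior, and the bound holds for every prior in expectation over that seed.

### 4.3 A quadratic separation from Algorithm Distillation

**Theorem 4 (Lower bound for all labels).** *There is a universal constant $C_0$ with the following property. For all integers $K\ge50$ and $T\ge K^{C_0}$, there is a problem with $H\le3K\log T$ such that:*

1. *one algorithm has $\mathrm{Reg}_M(\mathsf{Alg},N)\le\min\{\sqrt N,\ \sqrt{2T}/K\}$ for all $M$ and $N$;*
2. *every labeling has $\mathrm{Reg}_\Lambda(\mathsf{Alg}_\phi,T)\ge K\sqrt T/15$.*

Algorithm Distillation has the teacher itself as its reduced algorithm. It therefore beats every form of decision pretraining on this problem by a factor $\widetilde\Omega(H^2)$.

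The problem is a chain of locks whose first key arrives at an unknown rate. An environment can safely recommend a lock only if the learner almost certainly holds its key. The learner must then be likely to hold that key at slightly slower rates too. Repeating this argument down the chain forces it to find the first key even when the rate is zero. The obstruction resembles Buridan's principle (Lamport, 2012). The proof is in Appendix D.3.

## 5 Conclusions

The failure of decision pretraining to gather information comes from the optimal-action label, and a replay label removes it. The form of supervision does have a cost of its own. Stationary labels change the regret exponent, while round-dependent labels preserve exponents of at least $1/2$ but can lose a factor quadratic in $H$.

## Appendix A. Limitations and discussion

**The power of $H$.** For round-dependent labels we do not determine the optimal power. At regret $\sqrt N$, it lies between $1$ and $5/2$. Theorem 3 also assumes a worst-case regret bound, whereas Theorem 1 needs only a Bayesian one.

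**Scope.** Our results concern the algorithm that pretraining targets. We do not bound the distribution ratio or the size of a transformer realizing that algorithm, and the labels of Theorem 3 need not be efficiently computable. We do not treat step-by-step resampling within an episode of an MDP.

## Appendix B. Technical preliminaries

**Divergences.** Let $D_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ and $D_\triangle(P,Q)=\sum(P-Q)^2/(P+Q)$. We use the standard inequalities
$$\mathrm{TV}^2\le\tfrac12D_\triangle\le D_H^2\le\mathrm{KL}.$$
The next lemma is a variant of the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2021).

**Lemma 1.** *Run an algorithm until a bounded stopping time $\tau$. Let $P$ and $Q$ be the laws of the run under kernels $M$ and $\bar M$. Then*
$$D_\triangle(P,Q)\le8\,\mathbb E_Q\sum_{n\le\tau}D_H^2(M(a_n),\bar M(a_n)).$$

*Proof.* Let $L_n$ be the likelihood ratio after $n$ rounds, defined on the support of $Q$. Expanding the square gives
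$$D_\triangle(P,Q)=4\Big(\mathbb E_Q\frac1{1+L_\tau}-\frac12\Big).$$
For $x,\ell\ge0$,
$$\frac1{1+x\ell}-\frac1{1+x}=\frac{x(1-\ell)}{(1+x)^2}+\frac{x^2(\ell-1)^2}{(1+x)^2(1+x\ell)}\le\frac{x(1-\ell)}{(1+x)^2}+\frac{(\ell-1)^2}{1+\ell}.$$
Take $x=L_{n-1}$, let $\ell$ be the likelihood ratio of $o_n$, and average over $o_n\sim\bar M(a_n)$. The mean of $1-\ell$ is the mass of $M(a_n)$ outside the support of $\bar M(a_n)$. The right side therefore has mean at most $D_\triangle(M(a_n),\bar M(a_n))\le2D_H^2(M(a_n),\bar M(a_n))$. Summing over $n\le\tau$ proves the lemma. ∎

**Blind guesses.** In both lower bounds, the environment contains independent uniform *keys* $x_j\in[T^2]$. A key affects observations only when it is displayed or guessed. A guess is *blind* if its key has not yet been displayed.

The *modified process* treats every blind guess as wrong. In this process undisplayed keys remain uniform given the history, so each blind guess equals its key with probability $T^{-2}$. With shared randomness, the true and modified processes agree until the first correct blind guess. Hence, for any algorithm,
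$$\mathbb P(\text{no blind guess is correct, and the two processes agree})\ge1-1/T.\tag{2}$$

## Appendix C. Proofs in Section 3

### C.1 Proof of Theorem 1

Fix $\nu\in\Delta(\mathcal M)$ and set
$$\bar M=\mathbb E_\nu M,\qquad\bar\phi=\mathbb E_\nu\phi(M),\qquad\iota(a)=\mathbb E_\nu\mathrm{KL}(M(a)\,\|\,\bar M(a)).$$
We claim that
$$\mathbb E_\nu\, g_M(\bar\phi)\le2\,\mathbb E_\nu\, g_M(\phi(M))+80N\,\iota(\bar\phi).\tag{3}$$

Apply (3) with $\nu=\nu_t$, take expectations, and sum over $t$. The left side sums to the Bayes regret. Since $\mathbb E\nu_t=\Lambda$, the first term on the right sums to $2T\,\mathrm{Reg}_\Lambda(\mathsf{Alg},N)/N$. By the chain rule, the terms $\iota(\bar\phi)$ sum to $I(M;D_T)\le H$. The theorem follows.

**Proof of (3).** Let $P^M$ and $Q$ be the laws of an $N$-round run of $\mathsf{Alg}$ under $M$ and $\bar M$, and let $P=\mathbb E_\nu P^M$. For $M$ in the support of $\nu$ we have $P^M\ll Q$. Let $L_n^M$ be the likelihood ratio after $n$ rounds. Then $L_n=\mathbb E_\nu L_n^M$ is the likelihood ratio of $P$ to $Q$.

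Let $\tau$ be the first $n\le N$ with $L_n<1/2$, and let $\tau=N$ if there is none. Put
$$U(x)=\frac{(x-1)^2}{x+1},\qquad W=\mathbb E_\nu\mathbb E_Q\,U(L_\tau^M).$$
By Lemma 1, and because $L_{n-1}\ge1/2$ whenever $n\le\tau$,
$$W\le8\,\mathbb E_Q\sum_{n\le\tau}\iota(a_n)\le16\sum_{n\le N}\mathbb E_Q[L_{n-1}\,\iota(a_n)]=16N\,\iota(\bar\phi).\tag{4}$$

The AM–GM inequality gives $|x-1|\le(x+1)/7+7U(x)/4$. Rearranging, all $x,y\ge0$ satisfy $y\le\frac43+\frac{49}{24}U(y)$ and $1\le\frac43x+\frac{49}{24}U(x)$. Hence
$$y\le2x+\tfrac{49}{18}U(x)+\tfrac{49}{24}U(y).\tag{5}$$

Let $G^M=\frac1N\sum_{n\le N}g_M(a_n)\in[0,1]$, so that the left side of (3) is $\mathbb E_\nu\mathbb E_PG^M$. We split this expectation according to the event $\mathcal E=\{L_\tau<1/2\}$.

- On $\mathcal E$ we have $U(L_\tau)\ge1/6$. Thus $P(\mathcal E)=\mathbb E_Q[L_\tau;\mathcal E]\le3\,\mathbb E_Q[U(L_\tau);\mathcal E]$.
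- Off $\mathcal E$ we have $\tau=N$. We change measure to $Q$ and apply (5) with $y=L_N$ and $x=L_N^M$.

Convexity gives $U(L_\tau)\le\mathbb E_\nu U(L_\tau^M)$, and $\frac{49}{18}+\frac{49}{24}<5$. Therefore
$$\mathbb E_\nu\mathbb E_PG^M\le2\,\mathbb E_\nu\mathbb E_{P^M}G^M+5W.$$
Since $\mathbb E_{P^M}G^M=g_M(\phi(M))$, inequality (4) gives (3). ∎

### C.2 Proof of Theorem 2

**Construction.** The environment is a uniformly random $x\in[T^2]^m$. The action *probe* has reward $1-\varepsilon$, and with probability $1/n$ it displays $(j,x_j)$ for a uniformly random $j\in[m]$. The *guess* $(j,k)$ has reward $\mathbf 1\{k=x_j\}$.

Probing until a key is displayed, and guessing that key forever after, proves part 1. Thompson sampling never probes, so all its guesses are blind, and (2) proves part 3.

**Lower bound.** For a stationary labeling, the probability $q$ that $a_t$ is a guess does not depend on $t$, by (1). Given $M$, any fixed key is displayed before round $t$ with probability at most $(t-1)/(mn)$. Given $M$, the label $\bar a_t$ is also independent of $D_{t-1}$. So (1) gives
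$$\mathbb P(a_t\text{ is a guess that is not blind})\le q\,\frac{t-1}{mn}.$$
For $t\le t_0:=\min\{T,\lceil mn/2\rceil\}$, the action is thus a blind guess with probability at least $q/2$. By (2), the expected number of correct blind guesses is at most $1$. Hence
$$\mathrm{Reg}_\Lambda(\mathsf{Alg}_\phi,T)\ge(1-q)\,\varepsilon T+\frac{q\,t_0}2-1\ge\min\{\varepsilon T,\,mn/4\}-1,$$
where the last step uses $\varepsilon\le1/2$. ∎

## Appendix D. Proofs in Section 4

### D.1 Proof of Proposition 1

Draw $J=\lceil\log_2T\rceil$ independent plans, indexed modulo $J$, and condition on them. Set
$$\sigma=\frac1{4K},\qquad m=\lceil8\sigma^{-2}\log(2JT^2)\rceil,\qquad S=Jm.$$

**Step 1: the labels.** A node $u$ is *active* in the rounds $Ss_u<t\le S(s_u+n_u)$. Let $|u|\le K-1$ be its depth. An environment $M$ *endorses* $u$ if
$$\pi_u(M)\ge\tfrac12+(|u|+1)\sigma.$$
In each plan, the endorsed nodes form a path from the root, so at most one of them is active in any round.

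Let $u_t(M)$ be the active endorsed node of plan $t\bmod J$. If that plan has none, use the first plan that has one. Set $\phi_t(M)=p_{u_t(M)}$, and use an arbitrary label if $u_t(M)$ does not exist.

**Step 2: runs of the plans inside the history.** Given the true environment $M$, attach to each node $u$ an independent stack of i.i.d. pairs $(a,o)$, with $a\sim p_u$ and $o\sim M(a)$. In round $t$, the learner reads the next pair from the stack of $u_t(M_t)$, or samples afresh if this node does not exist. This generates the law of $\mathsf{Alg}_\phi$.

Split the first $mn_u$ pairs of each stack into $m$ blocks. The $i$-th blocks drive a run of each plan, which gives $m$ independent runs per plan. Let $\hat\pi_u$ be the fraction of these runs that reach $u$.

A run reaches $u$ exactly when its last node lies in the subtree of $u$, and subtrees are intervals in depth-first order. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function based on $m$ samples has uniform error greater than $z$ with probability at most $2e^{-2mz^2}$. Taking $z=\sigma/4$ gives
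$$\mathbb P\Big(\max_u|\hat\pi_u-\pi_u(M)|>\sigma/2\Big)\le2Je^{-m\sigma^2/8}\le T^{-2}.$$

Call $u$ *measured* at round $t$ if at least $mn_v$ pairs have already been read from each strict ancestor $v$. In that case $\hat\pi_u$ is determined by $\mathcal F_{t-1}$. So is the set
$$\mathcal C_t=\{M'\in\mathcal M:\ |\hat\pi_u-\pi_u(M')|\le\sigma/2\text{ for all measured }u\}.$$
By (1), $\mathbb P(M_t\notin\mathcal C_t)=\mathbb P(M\notin\mathcal C_t)\le T^{-2}$. Let $\mathcal E$ be the event that $M,M_t\in\mathcal C_t$ for all $t\le T$. Then $\mathbb P(\mathcal E)\ge1-2/T$.

**Step 3: the posterior keeps pace.** We claim that on $\mathcal E$, if $M$ endorses $u$ and $u$ is active in round $t\le T$, then
$$\pi_u(M_t)\ge\pi_u(M)-\sigma.\tag{6}$$
We use induction on depth. Each strict ancestor $v$ of $u$ is endorsed by $M$. In each round $t'$ in which $v$ is active, the induction hypothesis gives
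$$\pi_v(M_{t'})\ge\pi_v(M)-\sigma\ge\pi_u(M)-\sigma\ge\tfrac12+(|v|+1)\sigma.$$
So $M_{t'}$ endorses $v$. Exactly $mn_v$ of these rounds give priority to the plan containing $v$, and each of those reads from the stack of $v$. Hence $u$ is measured at round $t$, and (6) follows from $M,M_t\in\mathcal C_t$.

**Step 4: the regret.** By (6), the probability that $u_t(M)$ exists and lies off the majority path of $M_t$ is at most $2/T$. By (1), the same holds with $M$ and $M_t$ exchanged.

Now average over the plans as well. For any plans we have $M_t\sim\Lambda$, so by (b) the node $u_t(M_t)$ fails to exist with probability at most $2^{-J}\le1/T$.

Apart from at most three rounds in expectation, the learner therefore plays $p_u$ for an active node on a majority path of $M$. Node $u$ is active for $Sn_u$ rounds, so (c) bounds the regret by $\varepsilon T+JS\,\Gamma+3$. Finally, $JS\le CK^2\log^3T$, and some realization of the plans does at least as well as the average. ∎

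### D.2 Proof of Theorem 3

For $p\in\Delta(\mathcal A)$, define
$$\Psi_p(M)=\big(\sqrt{p(a)M(o\mid a)}\big)_{a,o},\qquad d_p(M,M')=\|\Psi_p(M)-\Psi_p(M')\|_2.$$
Then $d_p(M,M')^2=\mathbb E_{a\sim p}D_H^2(M(a),M'(a))$, and $\mathbb E_{a\sim p}|f_M(a)-f_{M'}(a)|\le d_p(M,M')$.

**Lemma 2 (Testing a reference kernel).** *Under the assumptions of Theorem 3, for every kernel $\bar M$ and every $n$ there is a distribution $p=p(\bar M,n)$ such that:*

1. *$g_{\bar M}(p)\le4R(n)/n$;*
2. *every $M\in\mathcal M$ with $d_p(M,\bar M)\le1/(16\sqrt n)$ satisfies $f_M^*\le f_{\bar M}^*+5R(n)/n$.*

*Proof.* Run the algorithm for horizon $n$. Let $\tau$ be the first round with $\sum_{i\le\tau}g_{\bar M}(a_i)>6R(n)$, and let $\tau=n$ if there is none. Let $Q$ be the law of the stopped run under $\bar M$, let $\bar a$ be optimal for $\bar M$, and set
$$p=\frac1{2n}\,\mathbb E_Q\Big[\sum_{i\le\tau}\delta_{a_i}+(2n-\tau)\,\delta_{\bar a}\Big].$$
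Then $g_{\bar M}(p)\le(6R(n)+1)/(2n)$, which proves part 1.

Let $M$ be as in part 2, and write $d=d_p(M,\bar M)$. By Lemma 1, the stopped runs under $M$ and $\bar M$ are within total variation $\sqrt{8n}\,d<1/4$. Markov's inequality under $M$ then gives
$$Q\Big(\sum_{i\le\tau}g_M(a_i)\le4R(n)\Big)\ge\frac12.$$
Also, $\mathbb E_Q\sum_{i\le\tau}|f_M(a_i)-f_{\bar M}(a_i)|\le2nd\le\sqrt n/8$. So some run in the event above has $\sum_{i\le\tau}|f_M(a_i)-f_{\bar M}(a_i)|\le\sqrt n$. With $z=f_M^*-f_{\bar M}^*$, this run satisfies
$$\tau z+\sum_{i\le\tau}g_{\bar M}(a_i)\le4R(n)+\sqrt n\le5R(n).\tag{7}$$
Since $p(\bar a)\ge1/2$, we have $z\ge f_M(\bar a)-f_{\bar M}(\bar a)\ge-1/\sqrt n$. Thus (7) gives $\sum_{i\le\tau}g_{\bar M}(a_i)\le6R(n)$, which forces $\tau=n$. Now (7) gives $z\le5R(n)/n$. ∎

**Lemma 3 (A robust center).** *Every nonempty $V\subseteq\mathcal M$ has a kernel $\bar M_V$ with the following property. For all $M$, $p$ and $\rho>0$ with $d_p(M,\bar M_V)>\rho$, more than a quarter of $V$ lies at $d_p$-distance greater than $\rho/3$ from $M$.*

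*Proof.* For each $a$, let $\bar M_V(a)$ minimize $\sum_{M'\in V}D_H(M'(a),\cdot)$ over $\Delta(\mathcal O)$. Suppose that $V'\subseteq V$ has $|V'|\ge3|V|/4$ and lies within $d_p$-distance $\rho/3$ of $M$. Put $y(a)=D_H(M(a),\bar M_V(a))$. Comparing the minimizer with $M(a)$ and using the triangle inequality gives
$$0\ge\sum_{M'\in V'}\big(y(a)-2D_H(M'(a),M(a))\big)-|V\setminus V'|\,y(a).$$
Since $|V\setminus V'|\le|V'|/3$, it follows that $y(a)\le\frac3{|V'|}\sum_{M'\in V'}D_H(M'(a),M(a))$. Taking $L^2(p)$ norms gives $d_p(M,\bar M_V)\le\rho$. ∎

**Step 1: the plan.** Set
$$K_0=\lceil40(H+2)\rceil,\qquad K=K_0(1+\log_2N)^2+1,\qquad B=\lceil10^4\cdot48^2HK\rceil.$$
A state is a triple $(V,n,k)$, where $V\subseteq\mathcal M$ and $k\le n\le N$ are powers of two. The nodes of the plan are sequences of states starting at $(\mathcal M,1,1)$.

Each depth has its own seed, consisting of independent variables $\theta\sim\mathrm{Unif}[1,2]$, $\xi\sim\mathrm{Unif}[0,1]$ and a standard Gaussian vector $Z$. In state $(V,n,k)$, put
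$$p=p(\bar M_V,n),\qquad\rho=\frac1{48\sqrt k},\qquad h(M')=\Big\lfloor\frac{\langle Z,\Psi_p(M')\rangle}{\rho}+\xi\Big\rfloor.$$
The plan plays $p$ for $Bk$ rounds. Before each round it computes the posterior mean kernel, using the uniform prior on $\mathcal M$ and all its data so far. Let $\hat M$ be the average of these $Bk$ kernels. The plan then makes one of two moves.

- **Pass.** If $d_p(\hat M,\bar M_V)\le\theta\rho$, it keeps $V$ and moves to the next pair $(n,k)$ in lexicographic order. After $(N,N)$, it moves to a final node that plays $p$ for $T$ rounds.
- **Cut.** Otherwise it replaces $V$ by $\{M'\in V:h(M')=h(\hat M)\}$ and resets $(n,k)$ to $(1,1)$. It halts if the new set is empty or if this is cut number $K_0$.

Condition (a) holds by the choice of $K$.

Two kernels at $d_p$-distance $d$ receive different hash values with probability $\mathbb E\min\{1,|Z_1|d/\rho\}$. This is at most $d/\rho$, and it is at least $1/10$ when $d\ge\rho/3$.

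**Step 2: estimation error.** Fix $M$. Let $e_j=d_p(\hat M,M)/\rho$ in the $j$-th batch, excluding the final one. For any seeds, the law of the run under $M$ has KL divergence at most $H$ from the uniform mixture of these laws. The chain rule, the bound $D_H^2\le\mathrm{KL}$ and the convexity of $D_H^2$ give the first inequality below, and Cauchy–Schwarz gives the last:
$$\mathbb E\sum_je_j^2\le\frac{48^2H}B\le\frac1{10^4K},\qquad\mathbb E\sum_je_j\le\frac1{100}.\tag{8}$$

**Step 3: condition (b).** The *ideal path* is obtained by using $M$ in place of $\hat M$ in every move. It is determined by $M$ and the seeds, and $M\in V$ along it.

The seed at depth $j$ is independent of the data up to the end of that batch. The threshold and the hash therefore each cause a first departure from the ideal path with conditional probability at most $e_j$. By (8), the run departs with probability at most $1/50$. By Markov's inequality, outside a set of seeds of probability $4/50$, it follows the ideal path with probability at least $3/4$.

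At a cut on the ideal path, $d_p(M,\bar M_V)>\rho$. By Lemma 3, the cut removes at least a $1/40$ fraction of $V$ in expectation. Since $|V|\ge1$ throughout, the probability of $K_0$ cuts is at most $e^{H-K_0/40}\le e^{-2}$. With fewer cuts, the ideal path reaches the final node. As $4/50+e^{-2}<1/2$, condition (b) holds.

**Step 4: condition (c).** Fix the seeds and $M$. By (8), all $e_j$ are at most $1$ with probability greater than $1/2$. So some run with this property traverses the whole majority path. Along this run, every pass at a pair $(n,k)$ implies
$$d_p(M,\bar M_V)\le3\rho=\frac1{16\sqrt k}.$$

A batch with $k=1$ has regret at most $B$. A batch with $k\ge2$ is preceded by passes at $(n/2,n/2)$ and $(n,k/2)$ with the same $V$. Writing $\bar M=\bar M_V$, Lemma 2 gives
$$g_M(p)=(f_M^*-f_{\bar M}^*)+g_{\bar M}(p)+(f_{\bar M}(p)-f_M(p))\le\frac{14R(N)}n+\frac1{\sqrt k}.$$
Such a batch has regret at most $15BR(N)$. At the final node, the pass at $(N,N)$ gives $g_M(p)\le10R(N)/N$ in the same way.

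The plan is thus $(K,\ 10R(N)/N,\ 15BKR(N))$-replicable. Since $K\le CH\log^2T$ and $B\le CHK$, Proposition 1 completes the proof. ∎

### D.3 Proof of Theorem 4

**Construction.** Set $\varepsilon=K/\sqrt{2T}$, $\mu=K^3/T$ and $\lambda_i=i^2/T$. An environment is a pair $(i,x)$, where $i\in\{0,\dots,K\}$ and $x=(x_0,\dots,x_K)\in[T^2]^{K+1}$. Under the prior, $x$ is uniform and independent of $i$. The value $i=K$ has probability $1/2$, and every other value has probability $1/(2K)$. Thus $H\le3K\log T$.

In every round, whatever the action, $x_0$ is displayed with probability $\lambda_i$. We call this a *broadcast*. The actions are as follows.

- Waiting has reward $1-\varepsilon$.
- A guess $(j,k)$ with $k\ne x_j$ has reward $0$.
- For $j<K$, the guess $(j,x_j)$ has reward $1-\varepsilon$ and displays $x_{j+1}$ with probability $\mu$, independently of the broadcast.
- The guess $(K,x_K)$ has reward $1$ if $i=K$, and $1-\varepsilon$ otherwise.

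Consider the algorithm that waits for a broadcast and afterwards guesses the displayed key of highest index. It has no regret if $i<K$. If $i=K$, it finds $x_K$ in expected time $1/\lambda_K+K/\mu=\varepsilon^{-2}$. Its regret is at most $\varepsilon\min\{N,\varepsilon^{-2}\}$, which proves part 1.

For part 2, suppose that some labeling has Bayes regret at most $\varepsilon T/10$. We derive a contradiction, which suffices because $\varepsilon T/10>K\sqrt T/15$. Put
$$w=20\log K,\qquad\delta=e^{-110w},$$
and choose $C_0$ so that $T\ge K^{12}\delta^{-2}$. Let $\mathbb P^\circ$ denote the law of the modified process, and define
$$q_{t,j}(i,x)=\mathbb P^\circ_{i,x}(x_j\text{ is not displayed before round }t).$$
In the modified process the keys first appear in order. Hence $q_{t,j}$ depends on $x$ only through $x_0,\dots,x_{j-1}$.

**Step 1: bad rounds are rare.** Write $M=(i,x)$ and $M_t=(i_t,x^t)$. Call round $t$ *bad* if its action is a guess of some key $j<K$, that guess displays $x_{j+1}$, and at least one of the following holds:

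- (B1) $q_{t,j}(M_t)>\delta$;
- (B2) $(t-1)(i_t-i)^2>wT$;
- (B3) $x^t$ differs from $x$ on a key displayed before round $t$.

We first bound the probability of a bad round in the true process. There (B3) never occurs.

For (B1), let $\phi_t(j\mid M)$ be the probability that the label guesses key $j$. A wrong guess has regret at least $1/2$, so by (2) the expected number of blind guesses is at most $\varepsilon T/5+1$. By (1), the probability of a blind guess in round $t$ equals
$$\mathbb E\sum_j\phi_t(j\mid M)\,\mathbb P_M(x_j\text{ is not displayed before round }t).$$
By (2), replacing the last probability with $q_{t,j}(M)$ changes this expression by at most $1/T$. Therefore
$$\sum_{t\le T}\mathbb E\sum_j\phi_t(j\mid M)\,q_{t,j}(M)\le\varepsilon T/5+2\le\varepsilon T.$$
Since $M_t\sim\Lambda$, the expected number of guesses satisfying (B1) is at most $\varepsilon T/\delta$. Each displays a key with conditional probability at most $\mu$. So (B1) contributes at most $\varepsilon K^3/\delta\le K^{-2}$.

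For (B2), let $Y$ be the number of broadcasts before round $t$, and let $s=(t-1)/T$. Given $i$, the variable $Y$ is binomial with mean $si^2$. The Chernoff bound gives
$$\mathbb P\big(|\sqrt Y-i\sqrt s|>z\big)\le2e^{-z^2}.$$
By (1), the same bound holds with $i_t$ in place of $i$. Taking $z=\sqrt w/2$, we find that (B2) holds in a given round with probability at most $4K^{-5}$. It contributes at most $4K^{-5}\mu T=4K^{-2}$.

By (2), the modified process therefore has a bad round with probability at most $6K^{-2}$.

**Step 2: fixing the keys.** Each value of $i$ has prior probability at least $1/(2K)$. By Markov's inequality, all but a $24/K<1/2$ fraction of vectors $x$ satisfy
$$\mathbb P^\circ_{i,x}(\text{some round is bad})<\tfrac12\qquad\text{for every }i.\tag{9}$$

Suppose that $i=K$, the key $x_K$ is never displayed, and no blind guess is correct. Then the regret is at least $\varepsilon T$. By (2),
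$$\tfrac12\,\mathbb E_x\,q_{T+1,K}(K,x)\le\tfrac1{10}+\tfrac1T\le\tfrac18.$$
So at least half of all $x$ satisfy $q_{T+1,K}(K,x)\le1/2$. Fix one that also satisfies (9).

**Step 3: descending the chain.** We show by downward induction that
$$q_{T+1,j}(j,x)\le\tfrac12\qquad\text{for }j=K,\dots,0.\tag{10}$$
The case $j=K$ is Step 2. Assume (10) for $j+1$. By (9), under $\mathbb P^\circ_{j+1,x}$ some run displays $x_{j+1}$ in a round $t$ that is not bad. Let $(i',x')$ be the environment sampled in that round, and put $s=(t-1)/T$.

The keys $x_0,\dots,x_j$ were displayed earlier, so $x'$ agrees with $x$ on them. Since (B1) and (B2) fail,
$$q_{t,j}(i',x)\le\delta,\qquad s(i'-j)^2\le2w+2\le3w.$$
Without a broadcast no key is displayed. Hence $\delta\ge(1-\lambda_{i'})^{t-1}\ge e^{-2s(i')^2}$, and so $s(i')^2\ge55w$. It follows that $i'>0$ and $j\le2i'$.

Now compare the modified processes in environments $(j,x)$ and $(i',x)$, stopped after round $t-1$ or when $x_j$ is displayed. They differ only in the broadcast probability. Their KL divergence is at most
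$$(t-1)\frac{(\lambda_j-\lambda_{i'})^2}{\lambda_{i'}(1-\lambda_{i'})}\le\frac{2s(j-i')^2(j+i')^2}{(i')^2}\le54w.$$
If $q_{t,j}(j,x)>1/2$, data processing would make this divergence at least $\frac12\log(1/\delta)-\log2>54w$. Hence $q_{T+1,j}(j,x)\le q_{t,j}(j,x)\le1/2$, which proves (10).

But $\lambda_0=0$, so $q_{T+1,0}(0,x)=1$. This contradicts (10). ∎

**Tightness of Proposition 1.** The same problem has a short replicable plan. Wait for $\lceil cT/K^2\rceil$ rounds, where $c$ is a large constant, and compare the number of broadcasts with a threshold drawn uniformly from $[c/4,c/2]$. Below the threshold, wait for $T$ more rounds. Otherwise guess $x_0,\dots,x_{K-1}$ in turn, each for $\lceil\mu^{-1}\log(100K)\rceil$ rounds, and halt if the next key fails to appear. Then guess $x_K$ for $T$ rounds.

The number of broadcasts has variance $O(c)$, so Chebyshev's inequality shows that this plan is $(K+2,\,0,\,\Gamma)$-replicable with $\Gamma=O(\varepsilon^{-1}\log K)$. Every labeling has regret at least $\varepsilon T/10=K^2/(20\varepsilon)$. The factor $K^2$ in Proposition 1 is therefore optimal up to logarithmic factors.
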